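# A short proof of the precoding bounds for entanglement-assisted linear computation over a quantum many-to-one network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $k$ entangled senders who together hold $n$ symbols of $\mathbb F_q$, and a receiver who wants $m$ independent linear combinations of these symbols. Meng and Ramamoorthy gave two zero-error schemes for this task when $n\ge 2m$. The first uses $(n+s)/2$ qudits per instance, where $s$ is the value of a precoding problem. The second uses $2n/3$ qudits per instance, provided that the coefficient matrix of some number of instances has a column basis containing at most half of each sender's columns.

We give a short, self-contained proof of both bounds. The first follows from the commutation rule for Weyl operators. For the second we use a different scheme. Computing a linear map with one qudit per input symbol leaves room for one extra symbol at every position outside a column basis, so two batches of instances can carry the entire input of a third. Under the same basis hypothesis, a refinement lowers the cost to $n/2+m/3$. The same observation also yields their direct-sum and subadditivity theorems.

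## I. Introduction

In many distributed tasks the receiver needs only a linear function of the senders' data. Over separate classical links this gives little saving, since each sender must still transmit her whole contribution to the function. Quantum links behave differently. By a distributed form of superdense coding [6], senders who share entanglement can reduce the communication by up to a factor of two, even if the receiver holds no part of the entangled state. How much can be saved for a given function is not known in general.

### A. Motivation and Background

The usual tool for this problem is the $N$-Sum Box of Allaix et al. [2]. It delivers $M_xx+M_zz$ using $N$ qudits, where the holder of qudit $j$ supplies the pair $(x_j,z_j)$. Besides a rank condition, it requires the self-orthogonality condition
$$\Omega(M_x,M_z):=M_xM_z^T-M_zM_x^T=0 .$$

Meng and Ramamoorthy prove their main theorem [1, Theorem 1] by fitting several instances of the desired function into one such box. Most of the work goes into the cost $2n/3$. There, three instances are interleaved in a pair of $3\times 6$ block matrices, with correction blocks chosen to make $\Omega$ vanish. We show that the three instances need not be interleaved, because the input of the third can simply be sent to the receiver at no additional cost.

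### B. Illustrative Example

**Example 1.** We take a problem from [1, Section VI]. Four senders hold one bit each, and Bob wants $Y=(W_1+W_3+W_4,\;W_2+W_3)$. The senders share the uniform superposition of the solutions of $Y=0$,
$$\tfrac12\sum_{a,b\in\mathbb F_2}|a+b,\;a,\;a,\;b\rangle ,$$
and Alice$_i$ flips her qubit if $W_i=1$. This produces the uniform superposition of all inputs with the correct value of $Y$, from which Bob can read $Y$.

The signs in this superposition are still unused. Coordinates 3 and 4 take each value in $\mathbb F_2^2$ exactly once, so Alice$_3$ and Alice$_4$ can each add one bit by a phase flip, and Bob can read these bits too. Coordinates 1 and 2 have the same property. In a second run, on a second instance, Alice$_1$ and Alice$_2$ can therefore add one bit each. If the four extra bits are the inputs of a third instance, then eight qubits compute three instances.

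### C. Related Work

Yao and Jafar determined the optimal cost for sums [5] and for arbitrary linear functions with three senders [4]. Hu et al. [3] treated any number of senders using local precoding and auxiliary qudits. The precoding problem of [1] relaxes theirs.

Both quantum ingredients used here are standard. Lemma 2 is syndrome measurement for a stabilizer code [7], [8], which is also the mechanism behind [2] and the earlier protocols of Song and Hayashi [13]. Lemma 3 uses the code states of Calderbank and Shor [9] and Steane [10]. Distributed dense coding with GHZ states appears in [11], and with general stabilizer states in [12].

Special cases of Lemma 3 also occur, in Sum Box form, in the literature on the present problem. The case $H=[1\;1\;1]$ is essentially Toy Example 1 of [4]. The direct-sum construction in [1, Theorem 3] amounts to the case of an $m\times 2m$ matrix. The step we add is to spend the extra symbols on further instances of the *same* problem.

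### D. Contribution and Organization

We prove both parts of [1, Theorem 1], with the same cost for each sender and without quoting any coding theorem. For part (a) we keep the encoding of [1] and shorten its justification. For part (b) we replace the construction by the scheme of Example 1.

Sections II and III give the model and the results. The whole proof of the main theorem is in Sections IV, V-A and V-B. Sections V-C and V-D treat the improved cost and direct sums. Section VI compares the proofs, and Section VII concludes.

## II. Problem Formulation

We use the model and notation of [1]. A linear combination (LC) problem consists of a field $\mathbb F_q$ and matrices $\mathbf V_i\in\mathbb F_q^{m\times m_i}$ for $i\in[k]=\{1,\dots,k\}$. Alice$_i$ holds $W_i\in\mathbb F_q^{m_i}$, and Bob wants
$$Y=\mathbf V_1W_1+\dots+\mathbf V_kW_k .$$
Put $n=\sum_i m_i$.

For a batch of $L$ instances, $W_i^{[L]}$ and $Y^{[L]}$ denote the stacked inputs and outputs, and $\mathbf V_i^{[L]}$ is block diagonal with $L$ copies of $\mathbf V_i$. The coefficient matrix of the batch is
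$$\mathbf V^{[L]}=[\mathbf V_1^{[L]}|\cdots|\mathbf V_k^{[L]}]\in\mathbb F_q^{mL\times nL}.$$

The following normalization is made in [1]. We need it only for lower bounds.

**Assumption 1.** Each $\mathbf V_i$ has rank $m_i$, and $[\mathbf V_1|\cdots|\mathbf V_k]$ has rank $m$.

### A. Communication Model and Cost

In an $L$-instance scheme, the senders begin with a joint state that does not depend on the inputs. Alice$_i$ holds $\delta_i$ of its qudits, each of dimension $q$, and Bob holds none. She applies a unitary depending on $W_i^{[L]}$ to her qudits and sends them to Bob. Bob measures all the qudits and must output $Y^{[L]}$ with probability one, for every input.

The total cost is $\Gamma=\sum_i\delta_i/L$. Its infimum over all $L$ and all schemes is denoted by $\Gamma^*$.

### B. Baseline Bounds

The next bounds are known [4, Theorem 1]. They play no part in the proof of the main theorem.

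**Lemma 1.** Under Assumption 1, $\Gamma^*\ge\max\{m,\,n/2\}$.

*Proof.* A zero-error scheme remains zero-error if its initial state is replaced by an eigenvector of that state with positive eigenvalue. Inputs with different outputs then produce orthogonal vectors. There are $q^{mL}$ outputs, so $\sum_i\delta_i\ge mL$.

Now vary only the input of Alice$_i$. This gives $q^{m_iL}$ different outputs, and hence that many orthogonal vectors. Her $q^{m_iL}$ unitaries are therefore linearly independent. They lie in a space of dimension $q^{2\delta_i}$, so $2\delta_i\ge m_iL$. Sum over $i$. ∎

## III. Statement of Results

### A. Linear-Combination Protocols

**Problem 1 (Optimal precoding [1]).** Call an integer $s\ge0$ *feasible* if there are invertible matrices $P_i\in\mathbb F_q^{m_i\times m_i}$ for $2\le i\le k$, matrices $\tilde M_1,\tilde M_2\in\mathbb F_q^{2m\times(m_1+s)}$, and a matrix $\tilde X_1\in\mathbb F_q^{2(m_1+s)\times 2m_1}$ such that
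$$[\tilde M_1|\tilde M_2]\,\tilde X_1=\mathbf V_1^{[2]},\tag{1}$$
$$\Omega(\tilde M_1,\tilde M_2)+\sum_{i=2}^k\Omega\left(\begin{bmatrix}\mathbf V_iP_i\\0\end{bmatrix},\begin{bmatrix}0\\ \mathbf V_i\end{bmatrix}\right)=0.\tag{2}$$
The least feasible $s$ is denoted by $\mathbf{Prob}_1(\mathrm{LC})$.

A *column basis* of a matrix with $r$ rows is a set of $r$ column positions that form an invertible submatrix.

**Definition 1.** Let $\theta\in(0,1]$ be rational. An LC problem is *$\theta$-balanced* if, for some $L\ge1$, the matrix $\mathbf V^{[L]}$ has a column basis that takes $a_i\le\theta m_iL$ columns from $\mathbf V_i^{[L]}$ for every $i$.

In [1], a problem is called *Interval-$[0,1]$* if $2m\le n$, and *Restricted Interval-$[0,1]$* if it is also $\frac12$-balanced. Since $\sum_i a_i=mL$, every $\frac12$-balanced problem has $2m\le n$. Thus "Restricted Interval-$[0,1]$" and "$\frac12$-balanced" mean the same thing.

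**Theorem 1 (Meng and Ramamoorthy [1, Theorem 1]).**

(a) Every LC problem has a zero-error scheme of total cost $\Gamma=(n+s)/2$, where $s=\mathbf{Prob}_1(\mathrm{LC})\le m$.

(b) Every Restricted Interval-$[0,1]$ LC problem has a zero-error scheme of total cost $\Gamma=2n/3$.

Our proof of part (b) can be refined as follows.

**Theorem 2.** For rational $\theta\in(0,1]$, every $\theta$-balanced LC problem has a zero-error scheme of total cost
$$\Gamma=\frac n2+\frac{m}{4-2\theta}.$$
In particular, the cost $n/2+m/3$ is achievable for every Restricted Interval-$[0,1]$ problem.

*Discussion of Theorems 1 and 2*

**D1. Hypotheses.** In [1], Theorem 1 is stated under Assumption 1, and part (a) also assumes $2m\le n$. Our proof of (a) uses neither condition.

**D2. Size of the improvement.** For Restricted Interval-$[0,1]$ problems, Theorem 2 saves $(n-2m)/6$ qudits per instance over Theorem 1(b). Hence $2n/3$ is not optimal for any such problem with $n>2m$.

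### B. Direct-Sum LC Problems

Let $\mathrm{LC}_1$ and $\mathrm{LC}_2$ have the same field and senders, with matrices $\mathbf V_i$ and $\mathbf V_i'$. Their direct sum $\mathrm{LC}_1\oplus\mathrm{LC}_2$ has the matrices $\operatorname{diag}(\mathbf V_i,\mathbf V_i')$. It asks for both outputs, on separate inputs $W_i$ and $W_i'$.

**Theorem 3 (cf. [1, Theorems 2 and 3]).**

(a) Let $\mathrm{LC}_1$ and $\mathrm{LC}_2$ satisfy Assumption 1, with $\mathbf V_i\in\mathbb F_q^{m\times m_i}$, $\mathbf V_i'\in\mathbb F_q^{m\times m_i'}$, $\sum_i m_i=2m$ and $\sum_i m_i'=m$. Suppose that $\mathbf V_i=[A_i|B_i]$, where $A_i$ has $m_i'$ columns and $[B_1|\cdots|B_k]$ is invertible. Then $\Gamma^*_{\mathrm{LC}_1\oplus\mathrm{LC}_2}=2m$.

(b) Over every finite field there are two distinct three-sender problems with
$$\Gamma^*_{\mathrm{LC}_1\oplus\mathrm{LC}_2}<\Gamma^*_{\mathrm{LC}_1}+\Gamma^*_{\mathrm{LC}_2}.$$

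## IV. Preliminaries

Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. For a nonzero vector $d$, the character $u\mapsto\chi(u\cdot d)$ is nontrivial, so its values sum to zero.

For $x,z\in\mathbb F_q^N$, define the Weyl operator on $N$ qudits by
$$T(x,z)|c\rangle=\chi\big(z\cdot(c+x)\big)\,|c+x\rangle,\qquad c\in\mathbb F_q^N .$$
This is a tensor product of one-qudit unitaries, and the $j$-th factor depends only on $(x_j,z_j)$. The senders can therefore apply it whenever the holder of each qudit $j$ knows $x_j$ and $z_j$.

### A. Reading a Syndrome

**Lemma 2.** Let $M_x,M_z\in\mathbb F_q^{\kappa\times N}$ satisfy $\Omega(M_x,M_z)=0$. There are an $N$-qudit state $\psi$ and a measurement that, for all $x,z$, returns $M_xx+M_zz$ with certainty on $T(x,z)\psi$.

*Proof.* The definition gives $T(a,b)T(x,z)=\chi(b\cdot x-a\cdot z)\,T(x,z)T(a,b)$. For $u\in\mathbb F_q^\kappa$ put $S_u=T(-M_z^Tu,\,M_x^Tu)$. Then
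$$S_u\,T(x,z)=\chi(u\cdot y)\,T(x,z)\,S_u,\qquad y=M_xx+M_zz.\tag{3}$$
For $(x,z)=(-M_z^Tv,M_x^Tv)$ we have $y=-\Omega(M_x,M_z)v=0$. So the unitaries $S_u$ commute, and they have a common unit eigenvector $\psi$, say $S_u\psi=\lambda_u\psi$.

By (3), $T(x,z)\psi$ is an eigenvector of each $S_u$, with eigenvalue $\lambda_u\chi(u\cdot y)$. Different values of $y$ give different eigenvalues for some $u$. Measuring the joint eigenspaces of the $S_u$ therefore determines $y$. ∎

### B. Free Symbols

**Lemma 3.** Let $H\in\mathbb F_q^{r\times N}$ have a column basis, and let $J$ be the set of positions outside it. There are an $N$-qudit state $\psi$ and a measurement that, for all $x$ and all $z$ supported on $J$, returns both $Hx$ and $z$ with certainty on $T(x,z)\psi$.

*Proof.* Let $\psi$ be the uniform superposition of the $q^{|J|}$ vectors in $\ker H$. Then
$$T(x,z)\psi=q^{-|J|/2}\sum_{v:\,Hv=Hx}\chi(z_J\cdot v_J)\,|v\rangle .$$
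The columns outside $J$ form an invertible matrix, so $v\mapsto(Hv,v_J)$ is a bijection from $\mathbb F_q^N$ to $\mathbb F_q^r\times\mathbb F_q^J$. Relabelling the standard basis by this bijection turns the state into
$$|Hx\rangle\otimes q^{-|J|/2}\sum_{w\in\mathbb F_q^J}\chi(z_J\cdot w)\,|w\rangle .$$
The second factor is the vector indexed by $z_J$ in the orthonormal Fourier basis. Measure the first factor in the standard basis and the second in the Fourier basis. ∎

In words, if the senders spend one qudit on each coordinate of $x$, then Bob learns $Hx$. In addition, each position outside the basis carries one *free symbol*, which its holder may choose arbitrarily.

## V. Proofs of Results

### A. Theorem 1(a): Proof

Take a solution of (1) and (2) for a feasible $s$, and set
$$M_x=\left[\;\tilde M_1\;\middle|\;\begin{matrix}\mathbf V_2P_2&\cdots&\mathbf V_kP_k\\0&\cdots&0\end{matrix}\;\right],\qquad
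M_z=\left[\;\tilde M_2\;\middle|\;\begin{matrix}0&\cdots&0\\ \mathbf V_2&\cdots&\mathbf V_k\end{matrix}\;\right].$$
Equation (2) says that $\Omega(M_x,M_z)=0$. Give $m_1+s$ qudits to Alice$_1$ and $m_i$ qudits to each other Alice$_i$. They choose their blocks of $x$ and $z$ as
$$\begin{bmatrix}x_1\\z_1\end{bmatrix}=\tilde X_1W_1^{[2]},\qquad x_i=P_i^{-1}W_i^{(1)},\quad z_i=W_i^{(2)}\quad(i\ge2),$$
where the superscripts $(1)$ and $(2)$ label the two instances. By (1), $M_xx+M_zz=Y^{[2]}$. Lemma 2 thus computes two instances with $n+s$ qudits.

Finally, $s=m$ is feasible, by padding with idle qudits as in [3]. Put $G=\sum_{i=1}^k\mathbf V_i\mathbf V_i^T$ and take
$$P_i=I,\qquad \tilde M_1=\begin{bmatrix}\mathbf V_1&-G\\0&0\end{bmatrix},\qquad \tilde M_2=\begin{bmatrix}0&0\\ \mathbf V_1&I_m\end{bmatrix},\qquad \tilde X_1:(w,w')\mapsto(w,0,w',0).$$
Then (1) holds, and $M_xM_z^T=0$ gives (2). ∎

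### B. Theorem 1(b): Proof

Take $L$ and a column basis as in Definition 1, with $\theta=\frac12$, and consider three batches of $L$ instances. Compute each of the first two batches by Lemma 3 with $H=\mathbf V^{[L]}$. Over the two runs, Alice$_i$ sends $2m_iL$ qudits and has
$$2(m_iL-a_i)\ \ge\ m_iL$$
free symbols. She uses them to send her $m_iL$ input symbols of the third batch, and Bob evaluates that batch himself. The total cost is $2nL/(3L)=2n/3$. ∎

### C. Theorem 2: Proof and Discussion

The scheme above may leave some free symbols unused. A sender with such a surplus can drop a qudit outside the basis and send its input as a free symbol instead. Each dropped qudit reduces her surplus by two.

*Proof.* Take $L$ and $a_1,\dots,a_k$ as in Definition 1. Choose a positive integer $t$ such that $t$ and $\theta t$ are both even integers. We compute $(2-\theta)t$ batches of $L$ instances.

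The coefficient matrix of the first $t$ batches has a column basis made of $t$ copies of the given one. Alice$_i$ has $t(m_iL-a_i)$ columns outside this basis. Delete
$$d_i=\tfrac t2(\theta m_iL-a_i)$$
of them. This is possible because $d_i$ is an integer and $0\le d_i\le t(m_iL-a_i)$.

Apply Lemma 3 to the remaining matrix and the corresponding input symbols. The number of free symbols of Alice$_i$ is
$$t(m_iL-a_i)-d_i=d_i+(1-\theta)t\,m_iL .$$
She uses them to send the $d_i$ symbols whose columns were deleted, together with her inputs for the other $(1-\theta)t$ batches. Bob adds back the contribution of the deleted columns to obtain the first $t$ batches, and he evaluates the others directly.

Since $\sum_i a_i=mL$, the number of qudits is
$$tnL-\sum_i d_i=\tfrac{tL}{2}\big((2-\theta)n+m\big).$$
Dividing by the $(2-\theta)tL$ instances gives the stated cost. ∎

### D. On Direct-Sum Problems

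*Proof of Theorem 3.* (a) Apply Lemma 3 to $H=[\mathbf V_1|\cdots|\mathbf V_k]$, with the column basis formed by the $B_i$. Alice$_i$ has $m_i'$ free symbols and uses them to send $W_i'$. Bob obtains both outputs from $2m$ qudits. The direct sum has $2m$ rows and satisfies Assumption 1, so Lemma 1 shows that this cost is optimal.

(b) Let $\mathrm{LC}_1$ ask for the scalar sum $W_1+W_2+W_3$. Let $\mathrm{LC}_2$ ask for the pair of symbols $(W_1',W_2')$, with no input at Alice$_3$, as in [1]. By Lemma 1, their optimal costs are at least $3/2$ and $2$. Lemma 3 with $H=[1\;1\;1]$ and $J=\{1,2\}$ solves both problems together with $3<7/2$ qudits. ∎

## VI. Comparison with Prior Work

*a) Theorem 1(a).* The proof in [1] quotes the $N$-Sum Box. To apply it, that proof verifies a rank condition and completes the transfer matrix to a maximal self-orthogonal one. It also uses the normal form of alternating matrices to bound $\mathbf{Prob}_1$. Lemma 2 accepts any common eigenvector of the $S_u$, so it needs no rank condition and no completion. The explicit padding replaces the normal form.

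*b) Theorem 1(b).* The proof in [1] has four steps:

1. Split each sender's symbols into three classes, pairing every basis symbol with another symbol of the same sender.
2. Construct two $3\times6$ block matrices with correction terms.
3. Verify their self-orthogonality and rank, and invoke the Sum Box.
4. Assign the qudits to the senders and count them, in six cases.

Here these steps are replaced by Lemma 3 and the inequality $2(m_iL-a_i)\ge m_iL$. The argument uses neither self-orthogonality nor Lemma 2, and both the shared state and the decoder are explicit. It also explains the constant: if half of each sender's positions are free, then two batches pay for three. Bob does learn the inputs of the third batch, which is allowed because the model has no privacy requirement.

*c) Theorem 2.* Every problem satisfying Assumption 1 is $1$-balanced. For $\theta=1$, Theorem 2 gives the cost $(n+m)/2$, which the scheme of [3] already guarantees. Smaller values of $\theta$ improve this guarantee. The precoding schemes of [1] and [3] can still be cheaper on problems whose precoding parameter is small.

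## VII. Conclusions and Future Work

The $2n/3$ bound for Restricted Interval-$[0,1]$ problems and the direct-sum savings of [1] have a common cause: positions outside a column basis carry free symbols. Using all of these symbols lowers the first bound to $n/2+m/3$.

We have not determined the optimal cost on this class. Under Assumption 1 it lies between $n/2$ and $n/2+m/3$. It would be interesting to know whether the coefficient $1/3$ can be reduced for the whole class, for example by combining free symbols with local precoding.
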